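# Sharp residual bounds for the accelerated Mann algorithm with a limited number of restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how fast the accelerated Mann algorithm of Dong and Yuan can reduce the residual of a nonexpansive mapping on a Hilbert space, using $N$ evaluations and at most $k$ restarts. The step sizes and conjugate gradient parameters are arbitrary nonnegative numbers. A restart resets the search direction and moves to any point obtained by adding a linear combination of the computed residuals to the initial point. We show that the optimal dimension-free worst-case residual, relative to the initial distance to the fixed point set, has order

$$N^{-(1-2^{-(k+1)})},$$

uniformly in $N$ and $k$. We first attain this order, for $N$ given in advance, by restarting the plain Mann algorithm from averages over shrinking, adaptively placed windows. We then construct a mapping, depending only on $N$ and $k$, on which no admissible choice of parameters, restarts and output has a better order. In particular, without restarts the conjugate gradient direction cannot improve the order $N^{-1/2}$, even if the iterates are averaged or extrapolated afterwards. Within this class of algorithms, $\log_2\log_2N+O(1)$ restarts are necessary and sufficient for the optimal order $1/N$.

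**Keywords:** nonexpansive mapping; Mann algorithm; conjugate gradient direction; restart; ergodic average; lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is,

$$\|Tx-Ty\|\le\|x-y\|\qquad(x,y\in H).$$

We assume that the set $\mathrm{Fix}(T)$ of fixed points is nonempty, and we study the following quantitative problem.

**Problem 1.1** Given $x_0\in H$ and a budget of $N$ evaluations of $T$, find a point $x$ whose residual $\|x-Tx\|$ is as small as possible relative to $R:=\operatorname{dist}(x_0,\mathrm{Fix}(T))$.

Following Sakurai and Iiduka [1], Dong and Yuan [2] inserted a conjugate gradient direction into the Mann algorithm [3, 4]. They proved weak convergence under conditions that include summability of the conjugate gradient parameters, and they reported large savings in experiments. They gave no rate of convergence.

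The Mann algorithm with a constant parameter in $(0,1)$ has residual $O(R/\sqrt N)$ [5], and this order is exact [6]. Related lower bounds are known for variable Mann parameters in normed spaces [7], for stationary linear methods [8], and for the heavy-ball method in smooth convex minimization [9]. The Halpern iteration has residual $O(R/N)$ [10, 11], which is optimal [12]. The structure of the exactly optimal fixed-step methods is studied in [13].

The Halpern iteration returns toward its initial point at every step. Conjugate gradient methods, in contrast, are traditionally interrupted only by occasional restarts [14]. Restarting from an average is known to accelerate primal-dual methods under a sharpness assumption [15]. This suggests asking how much the algorithm of [2] can gain from a given number of restarts when $T$ is merely nonexpansive.

We answer this question for nonnegative parameters and for the restarts defined in Algorithm 2.1 below. Put

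$$\gamma_k:=1-2^{-(k+1)}.$$

With at most $k$ restarts, a residual of at most $10^3RN^{-\gamma_k}$ can always be reached (Theorem 3.1). In dimension $(k+2)(2N+1)$ or higher, a residual below $10^{-4}RN^{-\gamma_k}$ cannot be guaranteed (Theorem 4.1). The lower bound holds even if the parameters are chosen with full knowledge of $T$, while the upper bound uses no conjugate gradient term. The worst-case order is therefore determined by the number of restarts alone.

To our knowledge, both the hierarchy of exponents $1/2,\,3/4,\,7/8,\dots$ for this problem and the sufficiency of about $\log_2\log_2N$ restarts are new. Several ingredients are borrowed. The averaging inequality in Section 3 is the standard one from nonlinear ergodic theory and from the ergodic analysis of proximal methods [16, 17]. Running methods with different guarantees in succession is a device used in [18]. Section 4 builds on the shift examples of [7, 12] and on the idea of variables that unlock one another [19].

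## 2 Mathematical preliminaries

### 2.1 The accelerated Mann algorithm and restarts

For points $x_0,x_1,\dots$ we write

$$r_n:=Tx_n-x_n,\qquad X_n:=x_0+\operatorname{span}\{r_0,\dots,r_{n-1}\}.$$

After its direction is rescaled, Algorithm 3.1 of [2] reads

$$d_{n+1}:=r_n+\beta_nd_n,\qquad x_{n+1}:=x_n+t_nd_{n+1},\tag{1}$$

with $d_0:=r_0$, $\beta_n\ge0$ and $t_n=1-\mu\alpha_n\in(0,1)$. We allow all $t_n\ge0$ and $\beta_n\ge0$, with no boundedness or summability condition.

**Algorithm 2.1** ($N$ evaluations and at most $k$ restarts) Start from $x_0$ with $d_0:=r_0$. For $n=0,\dots,N-2$, take one of the following steps, using the second at most $k$ times.

(a) *Ordinary step.* Choose $t_n,\beta_n\ge0$ and apply (1).

(b) *Restart.* Choose any $x_{n+1}\in X_{n+1}$ and set $d_{n+1}:=r_{n+1}$.

Finally, output any point of $X_N$.

The restarts divide $x_0,\dots,x_{N-1}$ into at most $k+1$ *runs*, numbered from $0$. A restart may be an average, an Anderson-type extrapolation, a Halpern step, or a return to an earlier iterate. The choice of the output is not counted as a restart. An algorithm that uses fewer than $N$ evaluations is covered by appending steps with $t_n=0$.

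### 2.2 Some lemmas

For $y_1,\dots,y_w\in H$ with mean $m$, the *variance* is $V:=\frac1w\sum_l\|y_l-m\|^2$. We put $J:=(I+T)/2$. The first lemma is standard (see, *e.g.*, [20]).

**Lemma 2.1** *With this notation:*

(i) $\frac1w\sum_l\|x-y_l\|^2=\|x-m\|^2+V$ *for all* $x\in H$;

(ii) $V=\frac1{2w^2}\sum_{l,l'}\|y_l-y_{l'}\|^2$;

(iii) $\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2$ *for all* $x,y\in H$.

The next bound holds for any number of restarts. We include its short proof.

**Lemma 2.2** (See [12]) *There are a linear isometry $T$ of $\mathbb R^{N+1}$ with $\mathrm{Fix}(T)=\{0\}$ and a point $x_0\ne0$ such that, whenever $x_n\in X_n$ for $n<N$,*

$$\|x-Tx\|\ge\frac{2\|x_0\|}{N+1}\qquad\text{for all }x\in X_N.$$

*Proof* Let $T(v_0,\dots,v_N):=(-v_N,v_0,\dots,v_{N-1})$ and $x_0:=(1,\dots,1)$. Then $r_0=-2e_0$. If $n\le N$ and $x-x_0\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$, then $Tx-x$ lies in $\operatorname{span}\{e_0,\dots,e_n\}$ and its coordinates sum to $-2$. By induction, this applies to every $x\in X_N$. Hence $\|x-Tx\|\ge2/\sqrt{N+1}$, while $\|x_0\|=\sqrt{N+1}$. □

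The last lemma describes (1) for a rotation of the plane. This is where the signs of the parameters are used.

**Lemma 2.3** *Let $|\theta|\le1$ and $t_n,\beta_n\ge0$. Suppose that complex numbers $\xi_n,\eta_n$ satisfy $\eta_0=(e^{i\theta}-1)\xi_0$ and*

$$\eta_{n+1}=(e^{i\theta}-1)\xi_n+\beta_n\eta_n,\qquad\xi_{n+1}=\xi_n+t_n\eta_{n+1}.$$

*Then $|\xi_{n+1}|\ge\cos(\theta/2)\,|\xi_n|$ for every $n$.*

*Proof* Put $B(a,b):=\operatorname{Re}(e^{-i\theta/2}a\bar b)$. This form is bilinear over $\mathbb R$, and

$$B(a,a)=\cos(\theta/2)|a|^2,\qquad B\bigl((e^{i\theta}-1)a,a\bigr)=0.$$

In particular, $B(\eta_0,\xi_0)=0$. If $B(\eta_n,\xi_n)\ge0$, then

$$B(\eta_{n+1},\xi_n)=\beta_nB(\eta_n,\xi_n)\ge0,$$

$$B(\eta_{n+1},\xi_{n+1})=B(\eta_{n+1},\xi_n)+t_nB(\eta_{n+1},\eta_{n+1})\ge0.$$

Both inequalities therefore hold for all $n$, and

$$|\xi_{n+1}||\xi_n|\ge B(\xi_{n+1},\xi_n)=B(\xi_n,\xi_n)+t_nB(\eta_{n+1},\xi_n)\ge\cos(\theta/2)|\xi_n|^2.$$

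This proves the claim. □

## 3 The restarted Mann algorithm

In this section we present an instance of Algorithm 2.1 with $t_n=1/2$ and $\beta_n=0$, and we bound its residual.

**Algorithm 3.1** Choose positive integers $n_0,\dots,n_K$ and $w_0,\dots,w_K$, and set $u_0:=x_0$. For $j=0,\dots,K$, do the following with $n:=n_j$ and $w:=w_j$.

1. Set $y_0:=u_j$ and compute $y_{l+1}:=Jy_l$ for $l=0,\dots,n+w-2$.
2. For $q=0,\dots,n$, let $m_q$ and $V_q$ be the mean and variance of the window $y_q,\dots,y_{q+w-1}$.
3. Choose $q\in\{0,\dots,n-1\}$ that minimizes $V_q-V_{q+1}$, and set $u_{j+1}:=m_q$.

Output the last iterate $y_{n_K+w_K-1}$ of the last run.

The algorithm makes $K$ restarts and $\sum_j(n_j+w_j-1)$ evaluations. To analyze it, we measure the speed of an orbit on the time scale $w$ by

$$v(u,w):=\frac1w\max_{0\le s\le w}\|J^su-u\|.$$

Since $J$ does not increase distances to fixed points,

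$$v(x_0,w)\le\frac{2R}{w}.\tag{2}$$

The speed is thus small on long time scales, whereas the residual is $2v(u,1)$. The next lemma shows that one restart transfers a speed bound from the scale $w$ to the shorter scale $w^2/n$, at the cost of a constant factor.

**Lemma 3.1** *Consider one run of Algorithm 3.1, with parameters $n,w$, starting point $u$, selected mean $u'$ and last iterate $y$. Then, for every integer $w'\ge1$,*

$$v(u',w')\le\Bigl(1+\frac{w}{\sqrt{2nw'}}\Bigr)v(u,w).\tag{3}$$

*Moreover,*

$$\|y-Jy\|\le\Bigl(1+\frac{w}{\sqrt{2n}}\Bigr)v(u,w).\tag{4}$$

*Proof* Put $\varepsilon:=v(u,w)$. Nonexpansivity gives $\|y_l-y_{l'}\|\le\|y_{|l-l'|}-y_0\|\le w\varepsilon$ whenever $|l-l'|\le w$. By Lemma 2.1(ii), $V_0\le w^2\varepsilon^2/2$ and the sequence $V_q$ is nonincreasing. For the selected index $q$, we obtain

$$0\le b:=V_q-V_{q+1}\le\frac{V_0}{n}\le\frac{w^2\varepsilon^2}{2n},\qquad\|m_{q+1}-m_q\|=\frac{\|y_{q+w}-y_q\|}{w}\le\varepsilon.\tag{5}$$

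Let $x\in H$. We average the inequalities $\|Jx-y_{l+1}\|^2\le\|x-y_l\|^2$ over $l=q,\dots,q+w-1$. By Lemma 2.1(i), the result is

$$\|Jx-m_{q+1}\|^2\le\|x-m_q\|^2+b.\tag{6}$$

Recall that $u'=m_q$, and put $a_s:=\|J^su'-u'\|$. From (5) and (6),

$$a_{s+1}\le\varepsilon+\sqrt{a_s^2+b},\qquad a_0=0.$$

The triangle inequality in $\mathbb R^2$ gives

$$\sqrt{(s\varepsilon+\sqrt{sb})^2+b}\le s\varepsilon+\sqrt{(s+1)b}.$$

Hence $a_s\le s\varepsilon+\sqrt{sb}$ by induction. Thus $v(u',w')\le\varepsilon+\sqrt{b/w'}$, and (3) follows from (5).

For (4), put $g_l:=y_l-Jy_l$. By Lemma 2.1(ii) and (iii), the variance of $g_q,\dots,g_{q+w-1}$ is at most $b$. Their mean is $m_q-m_{q+1}$. Since $\|g_l\|$ is nonincreasing, Lemma 2.1(i) yields

$$\|y-Jy\|^2\le\frac1w\sum_{l=q}^{q+w-1}\|g_l\|^2\le\varepsilon^2+b\le\varepsilon^2\Bigl(1+\frac{w^2}{2n}\Bigr),$$

which implies (4). □

**Theorem 3.1** *Let $N\ge1$ and $k\ge0$ be integers. There is a deterministic instance of Algorithm 2.1, with $\beta_n\equiv0$, whose output $x$ satisfies*

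$$\|x-Tx\|\le10^3\,R\,N^{-\gamma_k}$$

*for every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\neq\emptyset$ and every $x_0\in H$. It uses only $N$, $k$ and the computed iterates.*

*Proof* Put $L:=\lfloor\log_2N\rfloor$, $h:=\lceil2^{-(k+1)}L\rceil$ and

$$\ell_j:=L-3j-2-2^jh\qquad(j\ge0).$$

These integers decrease strictly, and $\ell_{k+1}<0$. We shall produce a point $x$ with

$$\|x-Tx\|\le60R\,2^{-\ell_0}.\tag{7}$$

This suffices, because $2^{-\ell_0}=4\cdot2^{h-L}\le8\cdot2^{-\gamma_kL}\le16N^{-\gamma_k}$.

If $\ell_0<0$, then $x=x_0$ satisfies (7), since $\|x_0-Tx_0\|\le2R$. Otherwise, let $K\le k$ be the largest index with $\ell_K\ge0$, and run Algorithm 3.1 with

$$n_j:=2^{L-j-2},\qquad w_j:=2^{\ell_j}\qquad(0\le j\le K).$$

We have $1\le w_j\le n_j$, so the number of evaluations is at most $\sum_j2n_j\le2^L\le N$.

Set $w_{K+1}:=1$. Then $w_{j+1}\ge2^{\ell_{j+1}}$ for all $j\le K$, and therefore

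$$\frac{w_j^2}{2n_jw_{j+1}}\le2^{2\ell_j-(L-j-1)-\ell_{j+1}}=4^{1-j}.$$

We apply (2) to $x_0$, (3) to the first $K$ runs, and (4) to the last run. This gives

$$\|x-Tx\|=2\|x-Jx\|\le\frac{4R}{w_0}\prod_{j=0}^K\bigl(1+2^{1-j}\bigr).$$

The product is at most $3\cdot2\cdot\frac32\cdot e^{1/2}<15$, which proves (7). □

## 4 The lower bound

We now show that Theorem 3.1 cannot be improved by more than a constant factor. The mapping below is a chain of $k+2$ shifts. Each shift receives an input only when the low-frequency residuals of all earlier shifts are small. By Lemma 2.3, ordinary steps can hardly reduce these residuals, so each new shift costs a restart.

Fix $N\ge1$ and $k\ge0$, and put

$$P:=1000N,\qquad\delta_j:=P^{-1+2^{j-k-1}}\quad(0\le j\le k+1).$$

Thus $\delta_0=P^{-\gamma_k}$, $\delta_k=P^{-1/2}$ and $\delta_{k+1}=1$. Until Theorem 4.1, we work under the following assumption. The opposite case will follow from Lemma 2.2.

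**Assumption 4.1** $\delta_0\ge1/N$.

Under this assumption,

$$\delta_{j+1}=P\delta_j^2\ge1000\,\delta_j\qquad(0\le j\le k).\tag{8}$$

*The space.* Let $\mathcal P$ be the space of real polynomials $f=\sum_{l=0}^{2N}f_lz^l$, with the two Euclidean norms

$$|f|_*^2:=\sum_lf_l^2,\qquad\|f\|^2:=\sum_l\Bigl(2-\frac l{2N}\Bigr)f_l^2.$$

Clearly $|f|_*^2\le\|f\|^2\le2|f|_*^2$. Let $Sf$ be the polynomial $zf$ with its term of degree $2N+1$ deleted. For every real constant $c$,

$$\|Sf+c\|^2\le\|f\|^2-\frac{|f|_*^2}{2N}+2c^2.\tag{9}$$

We take $H:=\mathcal P^{k+2}$. Its elements are $x=(x^{(0)},\dots,x^{(k+1)})$, and $\|x\|^2:=\sum_j\|x^{(j)}\|^2$. The initial point is $x_0:=0$.

*The low-frequency residuals.* For a real polynomial $f$ of any degree, let

$$[f]_j:=\Bigl(\frac1{2\pi}\int_{-\delta_j}^{\delta_j}|f(e^{i\theta})|^2\,d\theta\Bigr)^{1/2}.$$

By Parseval's identity, $[f]_j\le|f|_*$ for $f\in\mathcal P$. Put $W:=\lceil1/\delta_0\rceil\le N$ and

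$$b_0:=\sigma(1-z^W),\qquad b_j:=\sqrt{\pi/\delta_j}\quad(1\le j\le k+1),$$

where $\sigma>0$ is chosen so that $[b_0]_0=1$. Then $[b_j]_j=1$ for every $j$. Define

$$A_j(x):=\bigl[b_j+(z-1)x^{(j)}\bigr]_j.$$

We have $A_j(x)=1$ if $x^{(j)}=0$. Since $|e^{i\theta}-1|\le|\theta|$, we also have

$$|A_j(x)-A_j(y)|\le\delta_j\,|x^{(j)}-y^{(j)}|_*.\tag{10}$$

*The mapping.* Let $\tau_l:=\frac12+2^{-l-1}$, so that $1=\tau_0>\tau_1>\dots>\frac12$. For $l\ge1$, let $\chi_l:\mathbb R\to[0,1]$ equal $1$ on $(-\infty,\tau_{2l}]$, equal $0$ on $[\tau_{2l-1},\infty)$, and interpolate linearly in between. Its Lipschitz constant is $2\cdot4^l$. Put

$$\varphi_0(x):=1,\qquad\varphi_m(x):=\min_{0\le j<m}\chi_{m-j}\bigl(A_j(x)\bigr)\quad(1\le m\le k+1),$$

and define $T:H\to H$ by

$$(Tx)^{(m)}:=Sx^{(m)}+\varphi_m(x)\,b_m\qquad(0\le m\le k+1).\tag{11}$$

We establish three properties of this mapping.

**Lemma 4.1** *The mapping $T$ is nonexpansive.*

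*Proof* Let $x,y\in H$ and $\Delta_j:=|x^{(j)}-y^{(j)}|_*$. The term $b_0$ cancels in $Tx-Ty$, and the other $b_m$ are constants. Hence (9) gives

$$\|Tx-Ty\|^2\le\|x-y\|^2-\frac1{2N}\sum_j\Delta_j^2+\sum_{m=1}^{k+1}\frac{2\pi}{\delta_m}|\varphi_m(x)-\varphi_m(y)|^2.\tag{12}$$

By (10),

$$|\varphi_m(x)-\varphi_m(y)|^2\le\sum_{j<m}4\cdot16^{m-j}\delta_j^2\Delta_j^2.$$

Insert this into the last sum in (12). By (8), the resulting coefficient of $\Delta_j^2$, for $j\le k$, is

$$8\pi\delta_j^2\sum_{m=j+1}^{k+1}\frac{16^{m-j}}{\delta_m}\le\frac{128\pi\,\delta_j^2}{\delta_{j+1}}\sum_{l\ge0}\Bigl(\frac{16}{1000}\Bigr)^l<\frac{410}{P}<\frac1{2N}.$$

The last sum in (12) is therefore absorbed by the negative term. □

**Lemma 4.2** *The mapping $T$ has a unique fixed point $p$, and $0<\|p\|\le5/\delta_0$.*

*Proof* The operator $I-S$ is invertible, and $\varphi_m$ depends only on blocks with index below $m$. The equation $Tp=p$ can thus be solved uniquely, block by block. Its solution is

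$$p^{(0)}=\sigma(1+z+\dots+z^{W-1}),\qquad p^{(m)}=\varphi_m(p)\,b_m(1+z+\dots+z^{2N})\quad(m\ge1).$$

Since $\delta_0\le P^{-1/2}<0.1$, we have $1\le W\delta_0\le1.1$. Consequently,

$$[1-z^W]_0^2=\frac{2\delta_0}{\pi}\Bigl(1-\frac{\sin(W\delta_0)}{W\delta_0}\Bigr)\ge\frac{2(1-\sin1)}{\pi}\,\delta_0\ge\frac{\delta_0}{10}.$$

Hence $\sigma^2\le10/\delta_0$ and $|p^{(0)}|_*^2=\sigma^2W\le11/\delta_0^2$. By (8),

$$\sum_{m\ge1}|p^{(m)}|_*^2\le3N\sum_{m\ge1}\frac\pi{\delta_m}\le\frac{6\pi N}{\delta_1}=\frac{6\pi}{1000\,\delta_0^2}\le\frac1{\delta_0^2}.$$

It follows that $\|p\|^2\le24/\delta_0^2$. □

**Lemma 4.3** *For every execution of Algorithm 2.1 on the mapping (11) from $x_0=0$, each $x\in X_N$ satisfies $x^{(k+1)}=0$ and*

$$(Tx-x)^{(j)}=\varphi_j(x)\,b_j+(z-1)x^{(j)}\qquad(0\le j\le k+1).\tag{13}$$

*Proof* We always have $x_n\in X_n$, and each $b_j$ has degree at most $N$. By induction, all blocks of $r_n$ have degree at most $N+n$. The blocks of a point of $X_N$ thus have degree at most $2N-1$. On them $S$ is multiplication by $z$, which proves (13).

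For $0\le j\le k$, put $\kappa_j:=\cos^{2N}(\delta_j/2)$. By (8) and $N\delta_k^2=10^{-3}$,

$$1-\kappa_j\le\frac{N\delta_j^2}{4}\le4^{-(k-j+1)}.$$

Since $\tau_{2l}\le1$ and $\tau_{2l}-\tau_{2l+1}=4^{-(l+1)}$, it follows that

$$\kappa_j\tau_{2l}\ge\tau_{2l+1}\qquad(0\le l\le k-j).\tag{14}$$

We prove the following statement by induction on the run number $m\le k$.

$(\ast_m)$ *Every residual computed in the runs $0,\dots,m$ vanishes in all blocks with index greater than $m$.*

Let run $m$ start at $x_s$. Then

$$x_s^{(l)}=0\qquad\text{for all }l\ge m.\tag{15}$$

For $m=0$ this holds because $x_0=0$. For $m\ge1$ it follows from $(\ast_{m-1})$ and $x_s\in X_s$.

We claim that $\varphi_l(x_n)=0$ for all $l>m$ and all points $x_n$ of run $m$. Suppose instead that $\varphi_l(x_n)>0$ for such $l$ and $n$. By the definition of $\varphi_l$,

$$A_j(x_n)<\tau_{2(l-j)-1}\le\tau_{2(m-j)+1}\qquad(0\le j\le m).\tag{16}$$

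We deduce, successively for $j=0,\dots,m$, that

$$A_j(x_\nu)<\tau_{2(m-j)}\qquad\text{for all }s\le\nu\le n.\tag{17}$$

Assume that (17) holds for every index $j'<j$. Since $\tau_{2(m-j')}\le\tau_{2(j-j')}$, we have $\varphi_j(x_\nu)=1$ for $s\le\nu\le n$. For $j=0$ this equality holds by definition. By (13),

$$r_\nu^{(j)}=b_j+(z-1)x_\nu^{(j)},\qquad A_j(x_\nu)=[r_\nu^{(j)}]_j\qquad(s\le\nu\le n).$$

For $|\theta|\le\delta_j$, put

$$\xi_\nu:=r_\nu^{(j)}(e^{i\theta}),\qquad\eta_\nu:=(e^{i\theta}-1)\,d_\nu^{(j)}(e^{i\theta}).$$

All steps from $x_s$ to $x_n$ are ordinary, and $d_s=r_s$. These numbers therefore satisfy the recursion of Lemma 2.3, started at the index $s$. Hence $|\xi_n|\ge\kappa_j|\xi_\nu|$ for $s\le\nu\le n$. Squaring and integrating over $\theta$, and then using (16) and (14), we obtain

$$A_j(x_\nu)\le\frac{A_j(x_n)}{\kappa_j}<\frac{\tau_{2(m-j)+1}}{\kappa_j}\le\tau_{2(m-j)}.$$

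This proves (17). For $j=m$ and $\nu=s$, it says that $A_m(x_s)<1$. But (15) gives $A_m(x_s)=1$. This contradiction proves the claim.

The blocks with index greater than $m$ thus start the run at zero and receive no input during it. By (1), (11) and $d_s=r_s$, these blocks vanish in all iterates, residuals and directions of the run. This proves $(\ast_m)$.

The last run has number at most $k$. Hence block $k+1$ vanishes in $r_0,\dots,r_{N-1}$, and therefore on $X_N$. □

**Theorem 4.1** *Let $N\ge1$ and $k\ge0$ be integers, and let $H$ be a real Hilbert space of dimension at least $(k+2)(2N+1)$. There are a nonexpansive mapping $T:H\to H$ with a unique fixed point and a point $x_0$ with $R>0$ for which the following holds. For every choice of nonnegative parameters and of at most $k$ restarts in Algorithm 2.1,*

$$\|x-Tx\|\ge\frac R{10}\,(1000N)^{-\gamma_k}\ge10^{-4}\,R\,N^{-\gamma_k}\qquad\text{for all }x\in X_N.$$

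*Proof* It is enough to construct $T$ on a finite-dimensional subspace of $H$. Composing it with the orthogonal projection onto that subspace extends it to $H$ without changing the fixed point or the iterates.

If $\delta_0<1/N$, then Lemma 2.2 gives a residual of at least $2R/(N+1)\ge R/N>\delta_0R$, which is more than required.

Now let Assumption 4.1 hold, and take the mapping (11) with $x_0=0$. By Lemmas 4.1 and 4.2, it is nonexpansive and $0<R\le5/\delta_0$. Let $x\in X_N$. Lemma 4.3 gives $A_{k+1}(x)=1$, so there is a least index $j$ with $A_j(x)>1/2$. All thresholds $\tau_l$ exceed $1/2$, and hence $\varphi_j(x)=1$. By (13),

$$\|x-Tx\|\ge\bigl|b_j+(z-1)x^{(j)}\bigr|_*\ge A_j(x)>\frac12\ge\frac{\delta_0R}{10}.$$

Since $\delta_0=(1000N)^{-\gamma_k}$, the proof is complete. □

The mapping is fixed before the parameters are chosen. Theorem 4.1 therefore covers adaptive and random rules, including the Fletcher–Reeves formula and the nonnegative truncation of any other conjugate gradient formula.

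**Remark 4.1** Theorem 4.1 remains true if any of the runs use the inertial Mann iteration [21]

$$u_{n+1}:=x_n+t_nr_n,\qquad x_{n+1}:=u_{n+1}+\beta_n(u_{n+1}-u_n),\qquad t_n,\beta_n\ge0,$$

with $u_s:=x_s$ at the start of the run. Only the appeal to Lemma 2.3 has to be replaced.

Let $c:=\cos(\theta/2)$ and $\Pi:=\{\zeta\in\mathbb C:\operatorname{Re}(e^{-i\theta/2}\zeta)\ge c\}$. For $\zeta_1,\zeta_2\in\Pi$, we have

$$\operatorname{Re}\frac{e^{-i\theta/2}}{\zeta_1\zeta_2}\le c.\tag{18}$$

To see this, write $\zeta_l=\rho_le^{i(\theta/2-\psi_l)}$ with $|\psi_l|<\pi/2$ and $\rho_l\cos\psi_l\ge c$. The left side of (18) is $\cos\psi_3/(\rho_1\rho_2)$, where $\psi_3:=3\theta/2-\psi_1-\psi_2$ and $|\psi_3|<3\pi/2$. If it is positive, then $|\psi_3|<\pi/2$. Concavity of $\log\cos$ then bounds it by $c^{-2}\cos\psi_1\cos\psi_2\cos\psi_3\le c$.

Now let $\xi_n$ and $\omega_n$ be the values at $e^{i\theta}$ of $b_j+(z-1)x_n^{(j)}$ and $b_j+(z-1)u_n^{(j)}$. As long as $\varphi_j=1$,

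$$\omega_{n+1}=\bigl(1+t_n(e^{i\theta}-1)\bigr)\xi_n,\qquad\xi_{n+1}=\omega_{n+1}+\beta_n(\omega_{n+1}-\omega_n).$$

If $\xi_s=0$, all these numbers vanish. Otherwise, (18) shows by induction that $\xi_n/\omega_n$ and $\omega_{n+1}/\xi_n$ lie in $\Pi$. Thus $|\xi_{n+1}|\ge c^2|\xi_n|$, and the proof of Lemma 4.3 applies with the same $\kappa_j$.

## 5 Consequences

Let $H$ be infinite-dimensional. Denote by $E(N,k)$ the infimum, over all rules for making the choices in Algorithm 2.1, of the worst-case ratio $\|x-Tx\|/R$ at the output. The worst case is taken over all nonexpansive $T$ with a fixed point and all $x_0\notin\mathrm{Fix}(T)$.

**Corollary 5.1** *For all $N\ge1$ and $k\ge0$,*

$$10^{-4}N^{-\gamma_k}\le E(N,k)\le10^3N^{-\gamma_k}.$$

*For $N\ge2$, it follows that:*

(i) *if $k\ge\log_2\log_2N-1$, then $E(N,k)\le2000/N$;*

(ii) *if $E(N,k)\le C/N$ with $C\ge1$, then $k\ge\log_2\log_2N-1-\log_2\log_2(10^4C)$.*

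*Proof* The two bounds are Theorems 4.1 and 3.1. In case (i), $N^{2^{-(k+1)}}\le2$. In case (ii), $N^{2^{-(k+1)}}\le10^4C$, and we take logarithms twice. □

**Table 1** Optimal worst-case orders for Algorithm 2.1

| Restarts allowed | Residual after $N$ evaluations | Evaluations for residual $\varepsilon\le R$ |
|---|---|---|
| $0$ | $RN^{-1/2}$ | $(R/\varepsilon)^2$ |
| $1$ | $RN^{-3/4}$ | $(R/\varepsilon)^{4/3}$ |
| $2$ | $RN^{-7/8}$ | $(R/\varepsilon)^{8/7}$ |
| $3$ | $RN^{-15/16}$ | $(R/\varepsilon)^{16/15}$ |
| $\lceil\log_2\log_2N\rceil$ or more | $RN^{-1}$ | $R/\varepsilon$ |

This hierarchy cannot be seen on affine mappings. If $T$ is affine and $u$ is the mean of $x_0,Jx_0,\dots,J^{N-1}x_0$, then

$$\|u-Tu\|=\frac2N\|x_0-J^Nx_0\|\le\frac{4R}N.$$

In that case a final average reaches the order $1/N$ with no restart, so a nonlinear construction such as (11) is necessary.

## 6 Concluding remarks

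We have found the optimal worst-case order of the accelerated Mann algorithm for every number of restarts. For each $k$, nonnegative conjugate gradient parameters improve on the restarted plain Mann algorithm by at most an absolute factor. Each additional restart halves the gap between the exponent and its optimal value $1$.

These are worst-case statements, and they are consistent with the gains observed in [2] on particular feasibility problems. The constants have not been optimized, and the mapping in Theorem 4.1 depends on $N$ and $k$.

Two questions remain open. Algorithm 3.1 places its windows by inspecting the iterates, and we do not know whether deterministic preset restart coefficients can attain the same exponents for every $k$. Theorem 4.1 requires nonnegative parameters and a reset of the direction at each restart, and we do not know the optimal rate of (1) when negative $\beta_n$ are allowed without restriction.
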